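# Uncertainty Quantification in Inverse Optimization with Unknown Objective and Decision Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimization (IO) infers a cost vector from observed decisions. Likelihood-based uncertainty quantification requires the analyst to decide whether noise enters the objective or the decisions, and to specify its distribution. We show that neither choice is needed once the instances vary continuously, however slightly. We allow both errors at once: the cost is perturbed by an unknown rotationally symmetric unimodal law, and the optimal decision is observed with unknown mean-zero noise. For every forward problem with a linear objective in dimension at least three, a rotational moment identity eliminates both laws. Outside a nowhere dense set, the cost vector is identifiable without the noise laws whenever it is identifiable with them. We construct confidence regions that are valid at every sample size $N$ and have diameter $O_P(N^{-1/2})$. The diameter improves to $O_P(\log^3N/N)$ for linear programs when objective noise happens to be absent. When the covariate law is known, the estimator is an eigenvector and requires no forward solves. For Gaussian-smoothed instances, its sample size is polynomial in that of any method that knows the noise laws.

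**Keywords:** inverse optimization, confidence region, semiparametric identification, average derivative, smoothed analysis

## 1. Introduction

Inverse optimization recovers the cost vector $\theta^*$ of an optimization model from decision data. A confidence region for $\theta^*$ shows how far the estimate can be trusted and supplies an uncertainty set for later robust decisions.

Chan, Sandholtz and Yousefi (2026) construct Bayesian credible regions under two error processes. Under *decision-space error*, an optimal solution is observed with noise. Under *objective-space error*, the cost is perturbed before the problem is solved. The analyst must select one process and a parametric law for it.

In applications both errors may be present and neither law known. Unknown decision noise averages out. Unknown objective noise does not, because it passes through the optimization. On a fixed linear program, a change in its law can exactly offset a change in $\theta^*$ (Proposition 1).

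This paper shows that arbitrarily small continuous variation in the instances removes this obstacle. There are three contributions.

1. **Identification.** With both errors present and both laws unknown, $\theta^*$ is identifiable whenever it would be with the laws known, apart from a nowhere dense set of cost vectors (Theorem 1). The feasible regions are arbitrary compact sets, so linear, conic and integer programs are all allowed.

2. **Confidence regions.** We give regions with finite-sample coverage and diameter $O_P(N^{-1/2})$. If the covariate law is known, the region has a closed form and an asymptotically exact version (Theorem 2). If it is unknown, finite-sample coverage and the rate are retained (Theorem 3).

3. **The price of not knowing the noise.** One region attains the best possible rate under each of the two parametric error processes, up to a logarithmic factor in one case (Theorem 4 and Proposition 2). For smoothed instances, the loss in sample size is at most polynomial, including in the dimension (Theorem 5).

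We assume a linear objective and a perturbation law that is symmetric and unimodal about $\theta^*$. Only the regions of Theorem 2 are claimed to be computable in polynomial time.

## 2. Literature Review

Under decision noise, Aswani et al. (2018) prove that IO is NP-hard and give a consistent estimator. Li et al. (2025) use a convex Fenchel–Young loss under mean-zero decision noise. Fatemi et al. (2026) obtain generalization bounds of order $1/N$ without noise.

Under objective noise, Birge et al. (2022) analyze a von Mises–Fisher (vMF) model with exactly observed decisions, taking identifiability as a hypothesis. Lin et al. (2024) show that loss-based estimates can fail under perturbed costs, and build conformal sets for those costs. The closest work is Chan et al. (2026), which establishes posterior consistency for one specified error process and assesses coverage by simulation. We know of no earlier confidence region that shrinks to $\theta^*$ under both errors with unknown laws.

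In econometrics, objective noise is called a random coefficient. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) recover its law in binary choice from covariates with full support. Allen and Rehbeck (2020) use mean demand and covariates near zero. They need an additive disturbance, and their conditions exclude purely linear objectives. Here the covariates may be confined near any instance. The perturbation law is then generally not identifiable, although its center is.

Several tools are borrowed. Integration by parts against a covariate score is the average derivative method (Stoker 1986, Powell et al. 1989). For two-point feasible sets, our identity is essentially theirs. Gaussian smoothing of instances is due to Spielman and Teng (2004). Weights with controlled worst-case bias follow Donoho (1994) and Hirshberg and Wager (2021). The coverage argument in Theorem 4 is the mixture likelihood ratio bound used in universal inference (Wasserman et al. 2020).

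## 3. Statistical Motivation and Background

### 3.1. Rotating the Instance

Rotating a feasible region has the same effect as rotating the cost in the opposite direction. A rotation that fixes $\theta^*$ leaves every symmetric perturbation law unchanged. We can therefore look for $\theta^*$ as the axis about which the mean decision, viewed in the instance's own frame, is insensitive to rotation.

Insensitivity is a statement about derivatives, so small rotations suffice. Concavity of the optimal value will show that there is only one such axis.

### 3.2. Notation and Tools

Throughout, $n\ge3$, $\mathbb S$ is the unit sphere in $\mathbb R^n$, and $d$ is angular distance. Skew-symmetric matrices carry the inner product $\langle A,B\rangle=\frac12\operatorname{tr}(A^\top B)$ and its norm $|\cdot|$. We write $v\wedge w=vw^\top-wv^\top$, so that $\langle v\wedge w,B\rangle=v\cdot Bw$. For a tuple $G=(G_1,\dots,G_n)$ of skew matrices, $\|G\|^2=\sum_j|G_j|^2$. Positive constants $c,C$ do not depend on $N$.

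We use two standard facts about the empirical law $P_N$ of an i.i.d. sample from $P$.

**(T1)** If a function class has finite $L^1(P)$ bracketing numbers, then $\sup_f|P_Nf-Pf|\to0$. If it has a square-integrable envelope and polynomial $L^2(P)$ bracketing numbers, this supremum is $O_P(N^{-1/2})$ (van der Vaart 1998, Theorem 19.4 and Corollary 19.35).

**(T2)** Suppose a class of sets has polynomial shatter coefficients. With probability tending to one, every set $E$ in the class satisfies
$$\tfrac12P(E)-C\tfrac{\log N}{N}\le P_N(E)\le2P(E)+C\tfrac{\log N}{N}$$
(Boucheron et al. 2005, Theorem 5.1).

## 4. Inverse Optimization with Both Error Processes

### 4.1. The Data-Generating Process

The forward problem is
$$\mathbf{FO}(u,\theta):\qquad V_u(\theta)=\min\{\theta\cdot x: x\in X(u)\},$$
where $X(u)$ is a nonempty compact subset of the ball of radius $R$ about the origin. Let $x^\star(u,\theta)$ be the lexicographically smallest minimizer. The function $V_u$ is concave, and $x^\star(u,\theta)$ is a supergradient at $\theta$.

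A *profile* is a probability measure $\nu$ on $[0,\pi]$. Let $\mu_{a,\nu}$ be the law obtained by drawing $\beta\sim\nu$ and then a uniform point of the cap $\{\theta:d(\theta,a)\le\beta\}$. These laws include the point mass at $a$ and every density that is a nonincreasing function of $d(\theta,a)$. The profile of a vMF law with positive concentration has support $[0,\pi]$.

The data are i.i.d. pairs $(u_i,y_i)$ generated by
$$u\sim P,\qquad \tilde\theta\sim\mu_{\theta^*,\nu}\ \text{independently of }u,\qquad y=x^\star(u,\tilde\theta)+\varepsilon .\tag{1}$$
We assume $\mathbb E[\varepsilon\mid u]=0$ and $\mathbb E[|y|^2\mid u]\le s^2$ for a known $s$. The profile and the law of $\varepsilon$ are unknown. Taking $\nu=\delta_0$ gives pure decision-space error, and taking $\varepsilon=0$ gives pure objective-space error.

The mean decision $\mathbb E[y\mid u]$ is $m^*(u)=m_{\theta^*,\nu}(u)$, where
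$$m_{a,\nu}(u)=\int x^\star(u,\theta)\,\mu_{a,\nu}(d\theta).$$

### 4.2. Covariate Variation

Rotations $O\in SO(n)$ act on covariates so that $X(O\cdot u)=OX(u)$. The variation we need is as follows.

**(V)** We can write $u=O\cdot u_0$, where $u_0$ has an arbitrary law $P_0$ and, given $u_0$, the rotation $O$ has a lower semicontinuous density $p(\cdot\mid u_0)$ with respect to Haar measure.

Neither $O$ nor $u_0$ is observed, and the support of $p$ may be arbitrarily small.

**Definition 1 (Rotational score).** A covariate law $Q$ has *score* $S$ if $S(u)$ is a skew matrix, $J^2=\mathbb E_Q|S|^2<\infty$, and
$$\frac{d}{dt}\Big|_{t=0}\mathbb E_Q\,\varphi(e^{tB}\cdot u)=\mathbb E_Q[\langle S,B\rangle\varphi(u)]$$
for all skew $B$ and all bounded measurable $\varphi$.

**Example 1 (Random constraints or features).** Let $X(u)=\{x:Ax\ge b\}$. Alternatively, let the cost be $(A\theta)\cdot x$ for a feature matrix $A$, and let $x$ range over any compact set $X_0$. In this second case put $X(u)=A^\top X_0$ and multiply the observed decision by $A^\top$. The second form accommodates fixed bounds and integrality constraints.

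In both cases $O$ acts by $A\mapsto AO^\top$. Assumption (V) holds whenever $A$ has a lower semicontinuous density $p_A$ given the other covariates. To see this, take $O$ Haar distributed and independent of $u$, and set $u_0=O^\top\cdot u$. Given $u_0$, whose matrix we call $A_0$, the density of $O$ is proportional to $p_A(A_0O^\top)$.

**Example 2 (Smoothed instances).** In Example 1, let $A$ equal $\bar A$ plus independent $N(0,\tau^2)$ entries, independently of the other covariates. The derivative of $\log p_A(Ae^{tB})$ at zero is $\operatorname{tr}(\bar A^\top AB)/\tau^2$. Hence
$$S=\frac{A^\top\bar A-\bar A^\top A}{\tau^2},\qquad J^2=\frac{(n-1)\|\bar A\|_F^2}{\tau^2}.$$
To enforce the bound $R$, retain only the instances in a rotation-invariant event $\mathcal E$. This leaves $S$ unchanged and multiplies $J^2$ by at most $1/\Pr(\mathcal E)$.

## 5. Inverse Optimization via Rotational Moments

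### 5.1. The Moment Identity

In this subsection $Q$ is a covariate law with score $S$, and $V(z)=\mathbb E_QV_u(z)$.

**Lemma 1.** *For each $z\ne0$, the minimizer of $\mathbf{FO}(u,z)$ is unique $Q$-almost surely. The function $V$ is $C^2$ away from zero, $\nabla V(z)=\mathbb E_Qx^\star(u,z)$, and*
$$\mathbb E_Q\big[Bx^\star(u,z)-\langle S,B\rangle x^\star(u,z)\big]=\nabla^2V(z)Bz.\tag{2}$$

*Proof.* By Definition 1, the probability of a tie at $z$ has a bounded derivative along every rotation of $z$. It is therefore continuous on $\mathbb S$. For each $u$, ties occur only on the null set where $V_u$ is not differentiable. The probability of a tie thus vanishes almost everywhere, and hence everywhere. Dominated convergence gives the formula for $\nabla V$.

Almost surely, $x^\star(e^{tB}\cdot u,z)=e^{tB}x^\star(u,e^{-tB}z)$. Applying Definition 1 to $x^\star(\cdot,z)$ shows that $\frac{d}{dt}\nabla V(e^{tB}z)$ exists at $t=0$ and equals the left side of (2).

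That expression is continuous in $z$, because $x^\star(u,\cdot)$ is continuous wherever the minimizer is unique. Rotations span the tangent spaces of $\mathbb S$, and $\nabla V$ is homogeneous of degree zero. Hence $\nabla V$ is $C^1$ and (2) holds. ∎

We next average (2) over the perturbation. For $0<\beta<\pi$, let $\rho_{a,\beta}$ be Lebesgue measure on the flat disc $\{z:|z|\le1,\ a\cdot z=\cos\beta\}$, divided by the area of the cap of radius $\beta$. Put $\rho_{a,0}=\delta_a$, $\rho_{a,\pi}=0$, and $\rho_a=\int\rho_{a,\beta}\,\nu(d\beta)$.

A disc has no more area than its cap. The average of $1/|z|$ over the disc is at most $\min(1/|\cos\beta|,2/\sin\beta)$. Consequently,
$$\int|z|^{-1}\rho_a(dz)\le3.\tag{3}$$

**Lemma 2 (Moment identity).** *Let $u\sim Q$ and $\mathbb E[y\mid u]=m_{a,\nu}(u)$. Define*
$$H=\Big(\int\nabla^2V\,d\rho_a\Big)(I-aa^\top),$$
*and let $h_j^\top$ be its $j$th row. Then*
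$$G_j:=\mathbb E[e_j\wedge y-y_jS]=h_j\wedge a,\qquad j=1,\dots,n.\tag{4}$$
*Moreover, $H$ is the derivative of $a\mapsto\mathbb E_Qm_{a,\nu}(u)$ on $\mathbb S$ and is continuous in $a$.*

*Proof.* Let $f$ be bounded and $C^1$ on the punctured unit ball, with $|\nabla f(z)|\le C/|z|$. We claim that
$$\frac{d}{dt}\Big|_{t=0}\int f(e^{tB}\theta)\,\mu_{a,\nu}(d\theta)=\int\partial_vf\,d\rho_a,\qquad v=Ba.\tag{5}$$
The left side is linear in $B$ and in $\nu$. The matrix $B-v\wedge a$ annihilates $a$, so the rotations it generates preserve $\mu_{a,\nu}$. We may therefore take $B=v\wedge a$ and $\nu=\delta_\beta$. The cases $\beta=0$ and $\beta=\pi$ are immediate.

Otherwise, a boundary point of the cap is $\theta=a\cos\beta+\omega\sin\beta$, with $\omega\perp a$ a unit vector. The outward normal within the sphere is $-a\sin\beta+\omega\cos\beta$. Its inner product with the velocity $B\theta$ is $v\cdot\omega$. The derivative of the integral over the moving cap is thus the boundary integral of $(v\cdot\omega)f$.

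The disc has the same boundary, with outward normal $\omega$. The divergence theorem on the disc gives (5). When $\beta=\pi/2$, the origin contributes nothing, since $f$ is bounded and the disc has dimension at least two.

Apply (5) to the coordinates of $\nabla V$ and use (2). For every $B$,
$$\langle G_j,B\rangle=e_j\cdot\int\nabla^2V(\theta)B\theta\,\mu_{a,\nu}(d\theta)=h_j\cdot Ba=\langle h_j\wedge a,B\rangle .$$
This proves (4) and the statement about the derivative. The integral is continuous in $a$, and hence so is $h_j=G_ja$. ∎

The unknown profile enters (4) only through the vectors $h_j$, and the decision noise does not enter at all. By concavity of $V$, the *sensitivity*
$$\lambda=\min\{-v\cdot Hv:\ v\perp a,\ |v|=1\}$$
is nonnegative. It measures how strongly the mean decision responds to a move of the center.

To extract the common factor $a$ from (4), define, for $\theta\in\mathbb S$ and any tuple $G$,
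$$q_\theta(G)^2=\sum_j\big(|G_j|^2-|G_j\theta|^2\big),\qquad c_\theta(G)=\sum_je_j\cdot G_j\theta,$$
$$D_\theta(G)=\max\{q_\theta(G),\,c_\theta(G)/\sqrt n\}.$$

**Lemma 3.** *The functions $q_\theta$ and $D_\theta$ are convex, positively homogeneous and 1-Lipschitz in $G$. They are $\|G\|$-Lipschitz in $\theta$. For the tuple in (4),*
$$\sum_jG_j^\top G_j=\|H\|_F^2\,aa^\top+H^\top H,\tag{6}$$
$$q_\theta(G)\ge\lambda\sqrt{n-2}\,\sin d(\theta,a),\qquad c_\theta(G)=(a\cdot\theta)\operatorname{tr}H-a\cdot H\theta.\tag{7}$$
*Also $\operatorname{tr}H\le-(n-1)\lambda$. In particular $D_a(G)=0$, and if $\lambda>0$ then $D_\theta(G)>0$ for all $\theta\ne a$.*

*Proof.* The orthogonal projection of $G_j$ onto $\{h\wedge\theta:h\in\mathbb R^n\}$ has norm $|G_j\theta|$. Hence $q_\theta(G)$ is the distance from $G$ to a linear subspace. In $\theta$, it is the seminorm with matrix $\|G\|^2I-\sum_jG_j^\top G_j$. The function $c$ is bilinear, with $|c_\theta(G)|\le\sqrt n\|G\|$. This gives the general claims.

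For (4) we have $h_j\perp a$ and $G_j\theta=(a\cdot\theta)h_j-(h_j\cdot\theta)a$. This yields (6), the formula for $c_\theta$, and
$$q_\theta(G)^2\ge(\|H\|_F^2-\|H\|_{\rm op}^2)\sin^2d(\theta,a).$$
Since $|Hv|\ge\lambda|v|$ on $a^\perp$, the matrix $H$ has $n-1$ singular values that are at least $\lambda$. This proves (7). The trace bound follows by summing $v\cdot Hv$ over an orthonormal basis of $a^\perp$. ∎

### 5.2. Identifiability

Under (V), the law $P$ need not have a score. The next lemma replaces it by a law that does. It also shows that sensitivity in one direction forces sensitivity in all directions.

**Lemma 4.** *Under (V), there is a law $Q$ with the same null sets as $P$, with $dQ/dP$ bounded, and with a score satisfying $\mathbb E_Q|S|^4<\infty$. For this $Q$ and every $z\neq0$, the matrix $\nabla^2V(z)$ is either zero or has kernel exactly $\mathbb Rz$.*

*Proof.* Take a countable base of open balls $U_l$ in $SO(n)$, and smooth functions $0\le\psi_l\le1$ that are positive exactly on $U_l$. Choose $\epsilon_l>0$ with $\sum_l\epsilon_l(1+\|\psi_l\|_{C^2})^4\le1$. Set
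$$g(O\mid u_0)=\sum_lb_l\,\psi_l(O)^4,\qquad b_l=\epsilon_l\min\Big\{1,\min_{\overline U_l}p(\cdot\mid u_0)\Big\}.$$
Then $g$ is $C^2$ and $g\le p$. Lower semicontinuity gives $\{g>0\}=\{p>0\}$. Hölder's inequality gives $|\nabla g|\le4g^{3/4}$.

Let $Q$ be the law of $O\cdot u_0$ under the probability measure proportional to $g\,dO\,dP_0$. Its score is the conditional expectation of $-\nabla g/g$ given $u$, where $\nabla$ differentiates along $t\mapsto e^{tB}O$. The fourth moment is finite because $|\nabla g|^4/g^3\le256$.

For fixed $u_0$ and $f\in C^2(SO(n))$, put
$$V^f(z)=\int f(O)V_{u_0}(O^\top z)\,dO.$$
This is linear in $f$ and concave in $z$ when $f\ge0$. It satisfies $V^{f(O'\cdot)}(z)=V^f(O'z)$. Hence it is $C^2$ away from zero, with Hessian bounded by $C\|f\|_{C^2}/|z|$. Up to normalization, $V$ is the $P_0$-average of $V^g$.

Suppose $\nabla^2V(z)v=0$ for a unit vector $v\perp z$. By concavity, $v\cdot\nabla^2V^g(z)v=0$ for almost every $u_0$. Fix such a $u_0$, and an $l$ with $b_l>0$.

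The function $g$ is bounded below near $\overline U_l$. Thus $\psi_l^4(O'\cdot)\le Cg$ for all $O'$ near the identity. If $O'$ also fixes $z$, concavity applied to both $\psi_l^4(O'\cdot)$ and $Cg-\psi_l^4(O'\cdot)$ gives
$$(O'v)\cdot\nabla^2V^{\psi_l^4}(z)\,O'v=0.$$
The vectors $O'v$ fill an open subset of the unit sphere of $z^\perp$. The Hessian also annihilates $z$, by homogeneity, so it is zero. Summing over $l$ and averaging over $u_0$ gives $\nabla^2V(z)=0$. ∎

With this $Q$, let $\Lambda_\nu$ be the set of centers $a$ at which $H\ne0$. It is open, so its boundary is nowhere dense.

**Theorem 1 (Identifiability).** *Assume (V).*

*(a) If $\theta^*\in\Lambda_\nu$, then $\lambda>0$. If moreover $m_{\theta,\nu'}=m_{\theta^*,\nu}$ almost surely for some $\theta$ and some profile $\nu'$, then $\theta=\theta^*$.*

*(b) If $\theta^*\notin\overline{\Lambda_\nu}$, the law of $(u,x^\star(u,\tilde\theta))$ is the same for all centers near $\theta^*$. Thus $\theta^*$ is not identifiable even when both noise laws are known.*

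*(c) If $\nu$ has support $[0,\pi]$ and $X(u)$ is not almost surely a single point, then $\Lambda_\nu=\mathbb S$.*

*Proof.* (a) Suppose $v\cdot Hv=0$ for a unit vector $v\perp\theta^*$. Then $\nabla^2V(z)v=0$ for $\rho_{\theta^*}$-almost every $z$. The line $\mathbb Rv$ is null for this measure. Lemma 4 gives $\nabla^2V=0$ almost everywhere for $\rho_{\theta^*}$, so $H=0$. Hence $H\ne0$ implies $\lambda>0$.

Two models with the same mean decision have the same tuple $G$. Lemma 3 for $(\theta,\nu')$ gives $D_\theta(G)=0$. Lemma 3 for $(\theta^*,\nu)$ then gives $\theta=\theta^*$.

(b) By Lemma 2, $\mathbb E_Qm_{a,\nu}$ is constant on a ball of centers around $\theta^*$. Take $a\ne a'$ in this ball and use the reflection coupling. Draw $\beta\sim\nu$, and draw $\tilde\theta$ from the cap about $a$. If $\tilde\theta$ also lies in the cap about $a'$, let $\tilde\theta'=\tilde\theta$. Otherwise let $\tilde\theta'$ be its reflection in $(a-a')^\perp$. Then $\tilde\theta'\sim\mu_{a',\nu}$, and $\tilde\theta-\tilde\theta'$ is a nonnegative multiple of $a-a'$.

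Let $x,x'$ be the two optimal decisions. Optimality gives
$$(\tilde\theta-\tilde\theta')\cdot(x-x')=\tilde\theta\cdot(x-x')+\tilde\theta'\cdot(x'-x)\le0.$$
By almost sure uniqueness, equality requires $x=x'$. Thus $(a-a')\cdot(x-x')$ is nonpositive, and negative when $x\ne x'$. Its $Q$-mean is zero, so $x=x'$ almost surely under $Q$, and hence under $P$.

(c) If $H=0$, the proof of (a) shows that $\nabla^2V$ vanishes on the support of $\rho_{\theta^*}$, apart from the origin. That support is the whole unit ball, so $V$ is linear. But $-V(z)-V(-z)$ is the expected width of $X(u)$ in direction $z$. Hence $X(u)$ is almost surely a point. ∎

Covariate variation cannot be dispensed with.

**Proposition 1 (A fixed instance).** *Let $X$ be a fixed regular simplex in $\mathbb R^n$, let $\varepsilon=0$, and let the perturbation be vMF with positive concentration. If the profile is known, every center is identifiable. If it is unknown, there is a nonempty open set of centers that are not even locally identifiable.*

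*Proof.* Suppose centers $a\ne a'$ give the same law with the same profile. The coupling above moves points with positive density throughout the hemisphere $(a-a')\cdot\theta>0$. Almost every such $\theta$ therefore has the same optimizer as its reflection. Letting $\theta$ approach the direction of $a-a'$ shows that $X$ has zero width in that direction, a contradiction.

For the second claim, take $\theta^*$ near the center of one normal cone, at distinct distances from the other $n$ cones. Let $p(a,\beta)$ be the vector of vertex probabilities under the cap of radius $\beta$ about $a$. As $\beta$ grows, the cap about $\theta^*$ enters the cones one at a time. The continuous curve $p(\theta^*,\cdot)$ therefore affinely spans the probability simplex.

Since $\nu$ has full support, $\int p(\theta^*,\beta)\,\nu(d\beta)$ is interior to the convex hull of this curve. It is then interior to the hull of finitely many points of the curve. By continuity, it lies in the hull of $p(a,\cdot)$ for every $a$ near $\theta^*$. ∎

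**Remark 1 (Role of symmetry).** Some restriction on the perturbation is unavoidable. Suppose the instances are small rotations of one polytope. Mass can be moved within a region that no boundary of a normal cone ever visits. This changes the mean cost without changing the data.

## 6. Uncertainty Quantification

### 6.1. Known Covariate Law

Suppose $P$ has a known score $S$, as in Example 2 or when the analyst randomizes the instances. Take $Q=P$ in Section 5.1.

**Algorithm 1 (Rotational moment estimator).**

1. For each $i$, form the tuple $Y_i=(e_j\wedge y_i-y_{ij}S(u_i))_{j\le n}$. Let $\hat G$ be the average of these tuples.
2. Let $\hat\theta=\Theta(\hat G)$ be a leading unit eigenvector of $\sum_j\hat G_j^\top\hat G_j$, signed so that $c_{\hat\theta}(\hat G)\le0$.
3. Return $\hat\theta$ and $\mathcal C=\{\theta:D_\theta(\hat G)\le r\}$, where $r=s(\sqrt n+J)/\sqrt{\alpha N}$.

Given the scores, this takes $O(Nn^3+n^4)$ operations and one symmetric eigenvector computation.

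**Theorem 2 (Closed-form regions).**

*(a) For every $N$, with probability at least $1-\alpha$, the region $\mathcal C$ contains $\theta^*$ and every $\theta\in\mathcal C$ satisfies*
$$\lambda\sin d(\theta,\theta^*)\le\frac{2s(\sqrt n+J)}{\sqrt{(n-2)\alpha N}}.$$
*If $\lambda>0$ and $4r\|H\|_{\rm op}\le\lambda^2\sqrt{n-2}$, then on the same event every $\theta\in\mathcal C$ has $\theta\cdot\theta^*>0$.*

*(b) Suppose $\lambda>0$ and $\operatorname{Var}(y\mid u)$ is almost surely positive definite. Let $\hat\Sigma$ be the sample covariance of the vectors $\Theta'(\hat G)Y_i$, where $\Theta'$ is the derivative of $\Theta$. Then*
$$\{\theta\in\mathbb S:\ \theta\cdot\hat\theta>0,\ \ N(\theta-\hat\theta)^\top\hat\Sigma^+(\theta-\hat\theta)\le\chi^2_{n-1,1-\alpha}\}$$
*contains $\theta^*$ with probability tending to $1-\alpha$.*

*Proof.* (a) We have $\|Y_i\|\le(\sqrt n+|S(u_i)|)|y_i|$, so $\mathbb E\|\hat G-G\|^2\le\alpha r^2$. Hence $\|\hat G-G\|\le r$ with probability at least $1-\alpha$. On this event, Lemma 3 gives $\theta^*\in\mathcal C$ and $D_\theta(G)\le2r$ throughout $\mathcal C$. The displayed bound follows from (7).

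Under the extra condition, each $\theta\in\mathcal C$ satisfies
$$\sin d(\theta,\theta^*)\le\tfrac12,\qquad|\theta^*\cdot H\theta|\le\tfrac\lambda2,\qquad c_\theta(G)\le2r\sqrt n\le\tfrac{(n-1)\lambda}2.$$
If $\theta\cdot\theta^*\le0$, then (7) gives $c_\theta(G)\ge\frac{\sqrt3}2(n-1)\lambda-\frac\lambda2$. This contradicts the last inequality because $n\ge3$.

(b) By (6), the leading eigenvalue at $G$ is simple and $\Theta(G)=\theta^*$. Thus $\Theta$ is smooth near $G$. The delta method gives $\sqrt N(\hat\theta-\theta^*)\Rightarrow N(0,\Sigma)$, and $\hat\Sigma\to\Sigma$ in probability. Since $\hat\Sigma$ has range in $\hat\theta^\perp$, it remains to show that $\Sigma$ has rank $n-1$.

Suppose $v\cdot\Theta'(G)Y$ has zero variance for a unit vector $v\perp\theta^*$. This statistic has the form $\ell(u)\cdot y$. The variance assumption forces $\ell=0$ almost surely. Consequently $v\cdot\Theta'(G)G'=0$ for the tuple $G'=(h_j'\wedge a')_j$ belonging to any other center $a'$.

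For all $(\tilde h,a)$ near $(h,\theta^*)$ we have $\Theta((\tilde h_j\wedge a)_j)=a/|a|$. Differentiating shows that $\Theta'(G)$ annihilates $(h'_j\wedge\theta^*)_j$. It also maps $(h_j\wedge w)_j$ to the projection of $w$ onto $\theta^{*\perp}$. Since $h'\to h$ as $a'\to\theta^*$,
$$v\cdot\Theta'(G)G'=v\cdot(a'-\theta^*)+o(|a'-\theta^*|).$$
Taking $a'=\theta^*\cos t+v\sin t$ with small $t$ gives a contradiction. ∎

**Remark 2 (Estimated scores).** Suppose $\hat S$ is obtained independently of the sample and lies within $\delta$ of $S$ in $L^2(P)$. Using it changes $\mathbb EY_i$ by at most $R\delta$. Coverage in part (a) is retained if $J$ is replaced by $J+\delta$ and $R\delta$ is added to $r$.

### 6.2. Unknown Covariate Law

When the score is unknown, we use the forward model to certify substitute weights. Suppose there are $2N$ observations. On the first half, minimize $\sum_i|y_i-m_{a,\nu'}(u_i)|^2$ over $(a,\nu')$ to within one, and call the fitted function $\hat m$. Index the second half by $i=1,\dots,N$.

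A *weighting* $W=(w_i,S_i)_{i\le N}$ consists of scalars and skew matrices. For vectors $z=(z_i)_{i\le N}$, define
$$G_W[z]=\frac1N\sum_i(w_i\,e_j\wedge z_i-z_{ij}S_i)_{j\le n},\qquad\|W\|^2=\frac1N\sum_i(\sqrt n|w_i|+|S_i|)^2.$$
Functions of $u$ are evaluated at the $u_i$. Call $W$ *admissible* if $\|W\|\le1$ and
$$D_a\big(G_W[m_{a,\delta_\beta}]\big)\le N^{-1/2}\quad\text{for all }a\in\mathbb S,\ \beta\in[0,\pi].$$
The admissible set is compact, contains zero, and depends only on the covariates.

To measure how informative a tuple is, let
$$\gamma(G)=\min_{\dim E=2}\ \max_{\theta\in E\cap\mathbb S}q_\theta(G),\qquad\zeta(G)=\min_{\theta\in\mathbb S}\max\{D_\theta(G),D_{-\theta}(G)\},$$
where $E$ ranges over linear subspaces. The function $\eta=\min(\gamma,\zeta)$ is positively homogeneous and 1-Lipschitz. Choose an admissible $\hat W$ maximizing $\eta(G_W[\hat m])$, and set
$$\mathcal C_1=\big\{\theta:\ D_\theta(G_{\hat W}[y])\le(1+s/\sqrt\alpha)N^{-1/2}\big\}.$$

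**Theorem 3 (Unknown covariate and noise laws).** *Under (1), $\Pr(\theta^*\in\mathcal C_1)\ge1-\alpha$ for every $N$ and every covariate law. If (V) holds and $\theta^*\in\Lambda_\nu$, then $\operatorname{diam}\mathcal C_1=O_P(N^{-1/2})$.*

*Proof.* **Coverage.** Condition on the first half and on all covariates. Convexity and admissibility give $D_{\theta^*}(G_{\hat W}[m^*])\le N^{-1/2}$. Also $\mathbb E\|G_{\hat W}[y-m^*]\|^2\le s^2/N$. Chebyshev's inequality proves coverage.

**Bracketing.** Take $Q$ and $S$ from Lemma 4. For $\theta\in\mathbb S$, the function
$$f_u(z)=V_u(\theta)+x^\star(u,\theta)\cdot(z-\theta)-V_u(z)$$
is convex and nonnegative. It has subgradient $x^\star(u,\theta)-x^\star(u,z)$ at $z$. Therefore
$$\sup_{|z-\theta|\le\delta}|x^\star(u,z)-x^\star(u,\theta)|\le\omega(u):=\min\Big\{2R,\ \delta^{-1}\sum_{j,\pm}f_u(\theta\pm2\sqrt n\,\delta e_j)\Big\}.$$
Since $V$ is $C^2$, we have $\mathbb E_Q\omega\le C\delta$ uniformly in $\theta$. Since $P\ll Q$, also $\mathbb E_P\omega\to0$ uniformly as $\delta\to0$.

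**The pilot fit.** By (T1), uniform laws of large numbers hold for the classes $(y-m^*(u))\cdot x^\star(u,\theta)$ and $x^\star(u,\theta)\cdot x^\star(u,\theta')$. They extend to mixtures over $\theta$ and $\theta'$.

The first law and the least squares inequality show that the mean square of $\hat m-m^*$ on the first half is $o_P(1)$. The second law transfers this to the second half. By Cauchy–Schwarz,
$$\sup_{\|W\|\le1}\|G_W[\hat m-m^*]\|=o_P(1).\tag{8}$$

**A good weighting exists.** Let $w=dQ/dP$ and $W^\circ=(w(u_i),w(u_i)S(u_i))_i$. Then $\|W^\circ\|=O_P(1)$. The fourth moment bound gives
$$\mathbb E_P[w^2(\sqrt n+|S|)^2\omega^2]\le C\sqrt\delta.$$
By (T1), $G_{W^\circ}[x^\star(\cdot,\theta)]$ is within $O_P(N^{-1/2})$ of its mean, uniformly in $\theta$. The same holds for all mixtures over $\theta$.

The mean of $G_{W^\circ}[m_{a,\delta_\beta}]$ is a tuple of the form (4), on which $D_a$ vanishes. Hence, for each $\epsilon>0$, there is a constant $t>0$ such that $tW^\circ$ is admissible with probability at least $1-\epsilon$ for large $N$.

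**Diameter.** Let $G$ be the true tuple under $Q$, and put $\tilde G=G_{\hat W}[y]$. Theorem 1 and Lemma 3 give $\eta(G)>0$. When $tW^\circ$ is admissible, (8) and the choice of $\hat W$ give
$$\eta(\tilde G)\ge t\,\eta(G)-o_P(1),\qquad\|\tilde G\|\le R+o_P(1).$$
Let $\vartheta$ minimize $q_\theta(\tilde G)$. The second smallest eigenvalue of the quadratic form $q_\theta(\tilde G)^2$ is $\gamma(\tilde G)^2$. Thus $q_\theta(\tilde G)\ge\gamma(\tilde G)\sin d(\theta,\vartheta)$, and $\mathcal C_1$ lies within $CN^{-1/2}$ of $\{\vartheta,-\vartheta\}$.

If it met both neighborhoods, Lipschitz continuity in $\theta$ would give $\zeta(\tilde G)\le CN^{-1/2}$. This contradicts the lower bound on $\eta(\tilde G)$. ∎

## 7. The Price of Not Knowing the Noise

### 7.1. Rates

For a linear program without objective noise, the mean decision jumps as $\theta^*$ moves, and rates faster than $N^{-1/2}$ become possible. We can obtain them without assuming that objective noise is absent.

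Suppose $\xi=y-m^*(u)$ satisfies $\mathbb E[e^{z\cdot\xi}\mid u]\le e^{s^2|z|^2/2}$ for all $z$. Put $L(m)=\sum_{i\le N}|y_i-m(u_i)|^2/(2s^2)$ and
$$\mathcal C_2=\Big\{a:\ \sup_{\nu'}e^{-L(m_{a,\nu'})}\ge\alpha\int_{\mathbb S}e^{-L(x^\star(\cdot,\theta))}d\theta\Big\},$$
where $d\theta$ is the uniform probability measure. Up to a constant, the integral is the marginal likelihood of the decision-space model of Chan et al. (2026) with variance $s^2$.

**Theorem 4 (Adaptation).** *Under (1) and this sub-Gaussian condition, $\Pr(\theta^*\in\mathcal C_2)\ge1-\alpha$ for every $N$. Suppose also that (V) holds, that $\operatorname{conv}X(u)$ is a polytope with a bounded number of vertices, and that $\nu=\delta_0$. Then, for almost every $\theta^*\in\Lambda_{\delta_0}$,*
$$\operatorname{diam}\mathcal C_2=O_P(\log^3N/N).$$

*Proof.* The sub-Gaussian condition gives $\mathbb E\exp\{L(m^*)-L(x^\star(\cdot,\theta))\}\le1$ for every $\theta$. Integrating over $\theta$ and applying Markov's inequality proves coverage. The sample inequalities below hold with probability tending to one.

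**Instances near a tie.** A *wall* of $u$ is a great sphere $(x-x')^\perp\cap\mathbb S$, where $x\ne x'$ are vertices. Let $\varrho(u)$ be the distance from $\theta^*$ to the nearest wall.

The expected surface measure of the walls is a finite measure on $\mathbb S$. For almost every $\theta^*$, it assigns mass at most $Cr^{n-1}$ to the ball of radius $2r$ about $\theta^*$, for all $r$. A wall within distance $r$ contributes at least $cr^{n-2}$. Hence
$$P(\varrho\le r)\le Cr.\tag{9}$$

Call an instance *good* if every vertex is at distance at least $c_0$ from the hull of the other vertices. This property is rotation invariant. The density $g$ in Lemma 4 is bounded, so
$$Q(\text{not good},\ \varrho\le r)\le Cr\,P_0(\text{not good}).$$
Since $\lambda>0$, we have $|\nabla V(\theta)-\nabla V(\theta^*)|\ge c\,d(\theta,\theta^*)$ when $d(\theta,\theta^*)\le r_1$, for some $r_1>0$. The two decisions therefore differ with $Q$-probability at least $c\,d(\theta,\theta^*)$. Choosing $c_0$ small and using the bound on $dQ/dP$ gives, in this range,
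$$P\big(\text{good},\ x^\star(u,\theta)\ne x^\star(u,\theta^*)\big)\ge c\,d(\theta,\theta^*).\tag{10}$$

The walls of $N$ instances divide $\mathbb S$ into polynomially many faces, so (T2) applies. Let $r_0=C_0\log N/N$ with $C_0$ large, and let $r_0\le r\le r_1$. At most $CNr$ instances have $\varrho\le r$.

For every $\theta$ with $d(\theta,\theta^*)\ge r$, at least $cNr$ of those instances are good and have $x^\star(u_i,\theta)\ne x^\star(u_i,\theta^*)$. To see this, apply (10) and (T2) at distance $r$ along a shortest arc from $\theta^*$ to $\theta$. By convexity of normal cones, the arc cannot return to the original vertex.

**Locating the mass.** Let $\mu=\mu_{a,\nu'}$, $m=m_{a,\nu'}$, and $\Delta^2=\sum_i|m(u_i)-m^*(u_i)|^2$. On a good instance,
$$|m(u)-m^*(u)|\ge c_0\,\mu\{\theta:x^\star(u,\theta)\ne x^\star(u,\theta^*)\}.$$
Sum over the good instances with $\varrho\le r$ and apply Cauchy–Schwarz. This gives
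$$\mu\{\theta:d(\theta,\theta^*)\ge r\}\le C\Delta/\sqrt{Nr}.\tag{11}$$
After enlarging $C$, this holds for all $r\in[r_0,\pi]$.

**Bounding the fit.** A sub-Gaussian union bound over the faces gives, for all $\theta$,
$$\sum_i\xi_i\cdot\big(x^\star(u_i,\theta)-m^*(u_i)\big)\le C\sqrt{N\log N\,\big(d(\theta,\theta^*)+r_0\big)}.$$
Integrate against $\mu$ and apply (11) on $O(\log N)$ dyadic shells:
$$\sum_i\xi_i\cdot(m-m^*)(u_i)\le C\log N+C\Delta\log^{3/2}N.\tag{12}$$

By (9), no sampled wall lies within $N^{-2}$ of $\theta^*$. The integral defining $\mathcal C_2$ is therefore at least $cN^{-2(n-1)}e^{-L(m^*)}$. For every $a\in\mathcal C_2$, some profile then has $L(m)\le L(m^*)+C\log N$. Expanding the squares and using (12) gives $\Delta^2\le C\log^3N$.

By (11), $\mu$ gives mass greater than $1/2$ to the ball about $\theta^*$ of radius $r=C'\log^3N/N$. Since $\mu$ is a mixture of caps about $a$, the ball of the same radius about $a$ has at least as much mass. The two balls intersect, so $d(a,\theta^*)\le2r$. ∎

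The intersection $\mathcal C_1\cap\mathcal C_2$, with each region computed at level $\alpha/2$, has coverage at least $1-\alpha$ and satisfies both diameter bounds. Correctly specified parametric methods cannot improve on these bounds by more than the logarithmic factor.

**Proposition 2 (Lower bounds).** *Let $\alpha<1/2$ and let the noise laws be known. Any region with coverage at least $1-\alpha$ at all centers has, with probability bounded away from zero, diameter at least:*

*(a) $cN^{-1/2}$ under vMF objective noise;*

*(b) $cN^{-1/2}$ under pure Gaussian decision noise, if $x^\star(u,\cdot)$ is uniformly Lipschitz;*

*(c) $c/N$ under pure decision noise, for polytopes as in Theorem 4 and almost every $\theta^*$.*

*Proof.* Take $\theta$ at the stated distance from $\theta^*$. In (a) and (b), the Kullback–Leibler divergence per observation is at most $C|\theta-\theta^*|^2$. In (a) this holds even if $\tilde\theta$ is revealed. In (c), the total variation distance per observation is at most $Cd(\theta,\theta^*)$ by (9).

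For small $c$, the two sample laws are within $(1-2\alpha)/2$ in total variation. Under $\theta^*$, the region then contains both points with probability at least $(1-2\alpha)/2$. ∎

### 7.2. Sample Size

The bound in Theorem 2 deteriorates when $\lambda$ is small. The last result shows that the problem is then hard for every method.

**Theorem 5 (Polynomial overhead).** *Consider Example 2 with $\Pr(\mathcal E)\ge1/2$ and independent decision noise $N(0,\sigma^2I)$. Let $K=1+\|\bar A\|_F/\tau$ and $0<\delta\le1/K$. Suppose some estimator, which may know $\nu$ and $\sigma$, uses $N_0$ observations and has angular error less than $\delta/2$ with probability at least $2/3$ at every center within $\delta$ of $\theta^*$. Then, for an absolute constant $c>0$,*
$$\lambda\ge\frac{c\,\sigma^4}{n^2R^3K^3\delta^4N_0^4}.$$
*Consequently, with $s^2=R^2+n\sigma^2$, Algorithm 1 needs only a number of observations polynomial in $N_0,n,R,K,\sigma,1/\sigma,1/\delta,1/\alpha$ to return, with probability at least $1-\alpha$, a region that contains $\theta^*$ and lies within $\delta$ of it.*

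*Proof.* All constants in this proof are absolute. Let $v$ attain the minimum defining $\lambda$. Put $B=v\wedge\theta^*$, $a_t=e^{tB}\theta^*$, $v_t=e^{tB}v$, and
$$\lambda_t=\int|\partial_{v_t}^2V|\,d\rho_{a_t}.$$

**Small sensitivity persists.** Let $U_{A'}(z)=\mathbb E_{A'}[1_{\mathcal E}V_u(z)]$, where the Gaussian matrix has mean $A'$. Thus $V=U_{\bar A}/\Pr(\mathcal E)$. By (2),
$$\|\nabla^2U_{A'}(z)\|_{\rm op}\le3RK/|z|\qquad\text{when }\|A'-\bar A\|_F\le2\tau.\tag{13}$$
Gaussian densities with means $\bar A$, $\bar A+E$ and $\bar A+2E$ satisfy
$$p_{\bar A+E}=e^{\|E\|_F^2/2\tau^2}\sqrt{p_{\bar A}\,p_{\bar A+2E}}.$$
Apply Cauchy–Schwarz to the nonnegative second differences of $-V_u$, and pass to the limit. For $\|E\|_F\le\tau$,
$$|\partial_v^2U_{\bar A+E}|\le e^{1/2}\,|\partial_v^2U_{\bar A}|^{1/2}\,|\partial_v^2U_{\bar A+2E}|^{1/2}.$$
Now $U_{\bar A}(e^{tB}z)=U_{\bar Ae^{tB}}(z)$, and $\|\bar Ae^{tB}-\bar A\|_F\le\tau$ for $0\le t\le\delta$. Integrating against $\rho_{\theta^*}$ and using (3) and (13) gives
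$$\lambda_t\le C\sqrt{RK\lambda}.\tag{14}$$

**Small sensitivity makes the data laws close.** Let $|\varphi(u,y)|\le1$. Its average $\bar\varphi(u,x)$ over the decision noise is smooth and $\sigma^{-1}$-Lipschitz in $x$. Let $V_u^\epsilon$ be a radial mollification of $V_u$. Put $V^\epsilon=\mathbb EV_u^\epsilon$ and $f_\epsilon(z)=\mathbb E\bar\varphi(u,\nabla V_u^\epsilon(z))$.

Every semidefinite matrix $M$ satisfies $|Mw|^2\le|w\cdot Mw|\,|\operatorname{tr}M|$. By Cauchy–Schwarz over $u$,
$$|\partial_wf_\epsilon|\le\sigma^{-1}|\partial_w^2V^\epsilon|^{1/2}\,|\operatorname{tr}\nabla^2V^\epsilon|^{1/2}.$$
Since $1/|z|$ is superharmonic, (13) gives $\|\nabla^2V^\epsilon(z)\|_{\rm op}\le CRK/|z|$.

Apply (5) to $f_\epsilon$ at the centers $a_t$, integrate over $t\in[0,\delta]$, and let $\epsilon\to0$. The limit is justified by (3) and almost sure uniqueness of optimizers. By (14), the laws of one observation at $a_0$ and $a_\delta$ differ in total variation by at most
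$$\frac C\sigma\int_0^\delta\sqrt{nRK\lambda_t}\,dt\le\frac{C\delta\sqrt n}{\sigma}(RK)^{3/4}\lambda^{1/4}.$$

The assumed estimator distinguishes these two centers, so $N_0$ times this quantity is at least $1/3$. Rearranging proves the bound on $\lambda$. The final claim follows from Theorem 2(a), since $J\le\sqrt{2n}\,K$ and $\|H\|_{\rm op}\le CRK$. ∎

## 8. Conclusions

Inference on a linear cost vector does not require choosing between decision-space and objective-space error, or a parametric law for either. Under continuous variation in the instances, rotational symmetry removes the perturbation law, and concavity of the optimal value makes the remaining moments informative. The resulting regions have finite-sample coverage and, up to a logarithmic factor, the rates available under a correctly specified model. Two questions remain open: a polynomial-time method for an arbitrary unknown covariate law, and an extension to perturbations of unknown anisotropic shape.
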